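\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\Gam}{\mathbf{\Gamma}}
\newcommand{\Ahat}{\widehat{\mathbf{A}}}
\newcommand{\fro}[1]{\|#1\|_{\mathrm F}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{property}{Property}

\title{Optimal Linear Baseline Models by Symmetry}
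\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linear encoder-decoders are useful baselines in scientific machine learning because their Bayes risk can be minimized in closed form. DeLise et al.\ derive the optimal forward and inverse maps from the Friedland--Torokhti theorem, which rests on the Eckart--Young theorem and its equality case. We give a short proof that assumes neither. A best low-rank approximation is the \emph{only} best approximation to the point halfway between itself and the data. It therefore inherits the sign symmetries of that midpoint, and these force it to be diagonal. This identifies all minimizers at once, so optimality, minimal norm, and the uniqueness criterion follow together. The proof covers the linear and affine problems with arbitrary rank deficiencies and uses no derivatives or singular value inequalities.
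\end{abstract}

\section{Introduction}

Many scientific tasks ask for a map from parameters to measurements, or from measurements back to parameters, that passes through a few latent variables. Before training a nonlinear network for such a task, one would like to know what the best linear map can do. DeLise, Loh, Patel, Teague, Arnold, and Chung \cite{delise} answer this question for the model $Y=\bF X+\mathcal E$. Their main result gives the optimal forward and inverse maps of rank at most $r$ as
\[
(\bF\bL_X)_r\,\bL_X^\dagger
\qquad\text{and}\qquad
\big(\Gam_X\bF^\top\bL_Y^{\dagger\top}\big)_r\,\bL_Y^\dagger .
\]
Here $\Gam=\bL\bL^\top$ denotes a factored second moment and $(\cdot)_r$ a truncated singular value decomposition (SVD). The result includes a minimal norm property, a necessary and sufficient condition for uniqueness, and affine versions \cite[Theorems 2--5]{delise}.

The difficulty is the nonconvex rank constraint, which \cite{delise} handles by citation. For diagonal matrices this constraint is easy, since rank just counts nonzero entries. All that is needed, then, is a reason why the diagonal case is the general case. Symmetry supplies one.

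\paragraph{Contributions.} The formulas are known, and our contribution is their proof.
\begin{itemize}
\item We find all best low-rank approximations of a matrix using the parallelogram law and sign changes of rows and columns. No separate equality analysis is needed.
\item We deduce the four theorems of \cite{delise} together. Beyond elementary facts, we assume only the existence of the SVD and of the pseudoinverse.
\item We include the case of a repeated singular value at the cutoff. There the minimal norm assertion is false for an arbitrary truncation, as Carere and Lie \cite{carere} observed for the underlying matrix theorem. We prove it for a suitably chosen truncation.
\end{itemize}

Section~\ref{background} reviews earlier proofs. Section~\ref{methods} fixes notation and gives the symmetry argument, and Section~\ref{theory} derives the optimal maps. Section~\ref{conclusion} compares the proof with its predecessors.

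\section{Background}\label{background}

Rank-constrained least squares estimation is known in statistics as reduced-rank regression \cite{izenman} and in signal processing as the generalized Karhunen--Lo\`eve transform \cite{hua}. Sondermann \cite{sondermann} and Friedland and Torokhti \cite{ft} solved the matrix problem with singular coefficients, and the formula for a general pair of random vectors appears in \cite[Section~3]{ft}. Carere and Lie \cite{carere} corrected the minimal norm statement of \cite{ft} and described all solutions. The derivations in \cite{delise,ft,carere}, like the recent one in \cite{rrr}, reduce the problem to the approximation theorem of Schmidt \cite{schmidt} and Eckart and Young \cite{ey}, which they then quote. We keep the standard reduction by completing the square.

The approximation theorem itself is usually proved by bounding the error of every competitor from below. The bound comes from Weyl's inequalities or from a projection argument going back to Schmidt (see \cite{stewart} for both), from von Neumann's trace inequality \cite{bss}, or from Mirsky's inequality \cite{np}. Wang's reduction of invariant nearness problems to diagonal ones \cite{wang} also starts from such an inequality. A second family of proofs computes the critical points of the distance function \cite{op,xyw}. Closest in spirit to our argument is the result of \cite{dlot} that, for generic data, these critical points can be diagonalized simultaneously with the data.

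Both of our ingredients are classical. Moving a point toward one of its nearest points in a closed set makes that nearest point unique, a basic fact about proximal normals \cite[Chapter~6]{rw}. A uniquely determined object inherits the symmetries of its data, a principle applied to gradients of spectral functions in, e.g., \cite[Section~5]{dk}. We are not aware of an earlier proof of the approximation theorem that combines the two.

\section{Methods}\label{methods}

\subsection{Encoder-Decoders and Bayes Risk}

Let the input $Z\in\R^n$ and the target $T\in\R^m$ be random vectors with finite second moments, and let $r$ be a positive integer. The linear encoder-decoders with $r$ latent variables are exactly the matrices $\bA\in\R^{m\times n}$ of rank at most $r$. Minimizing their Bayes risk means solving
\begin{equation}\label{eq:problem}
\min_{\rank(\bA)\le r}\ \E\|\bA Z-T\|_2^2 .
\end{equation}
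The affine problem replaces $\bA Z$ by $\bA Z+\bb$ and also minimizes over $\bb\in\R^m$.

\subsection{Notation and Preliminaries}

Distances between matrices are measured in the Frobenius norm. A rectangular matrix is \emph{diagonal} if its $(i,j)$ entry vanishes whenever $i\ne j$. The pseudoinverse $\bL^\dagger$ satisfies $\bL\bL^\dagger\bL=\bL$ and $\bL^\dagger\bL\bL^\dagger=\bL^\dagger$, and both $\bL\bL^\dagger$ and $\bL^\dagger\bL$ are orthogonal projections.

\begin{definition}[Rank-$r$ Truncation]
An SVD of a matrix $\bC$ of rank $k$ is an expansion $\bC=\sum_{i=1}^k\sigma_i\bu_i\bv_i^\top$ with orthonormal $\bu_i$, orthonormal $\bv_i$, and $\sigma_1\ge\dots\ge\sigma_k>0$. A \emph{truncation} $\bC_r$ is the sum of the first $\min\{r,k\}$ terms of any such expansion.
\end{definition}

\begin{property}\label{prop}
All truncations lie at the same distance from $\bC$, and each has the form $\bC_r=\bP\bC$. There is exactly one truncation if and only if
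\begin{equation}\label{eq:gap}
r\ge\rank(\bC),\qquad\text{or}\qquad r<\rank(\bC)\ \text{ and }\ \sigma_r(\bC)>\sigma_{r+1}(\bC).
\end{equation}
\end{property}

\begin{proof}
The $\sigma_i^2$ are the nonzero eigenvalues of $\bC\bC^\top$, with eigenvectors $\bu_i$. The squared distance is $\sum_{i>r}\sigma_i^2$, and we may take $\bP=\sum_{i\le\min\{r,k\}}\bu_i\bu_i^\top$. If $r\ge k$, then $\bC_r=\bC$. If $\sigma_r>\sigma_{r+1}$, then $\bP$ projects onto the sum of the eigenspaces with eigenvalues at least $\sigma_r^2$, so it depends only on $\bC$. If $\sigma_r=\sigma_{r+1}$, exchanging terms $r$ and $r+1$ changes the truncation.
\end{proof}

\subsection{The Symmetry Argument}

\begin{theorem}[Best Low-Rank Approximations]\label{th:nearest}
The matrices of rank at most $r$ nearest to a real matrix $\bC$ are exactly its truncations.
\end{theorem}

\begin{proof}
The set $\mathcal R$ of matrices of rank at most $r$ is closed, being defined by vanishing minors, so it contains a point nearest to $\bC$. Let $\bM$ be any such point, and put $\bG=\frac12(\bC+\bM)$.

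\emph{Move to the midpoint.} By the parallelogram law,
\[
2\fro{\bN-\bG}^2+\tfrac12\fro{\bC-\bM}^2=\fro{\bN-\bC}^2+\fro{\bN-\bM}^2 .
\]
Over $\bN\in\mathcal R$, both terms on the right are minimized at $\bM$, and the second is minimized nowhere else. Thus $\bM$ is the only point of $\mathcal R$ nearest to $\bG$.

\emph{Change signs.} Orthogonal changes of basis on the left and right preserve ranks, distances, and truncations. By the SVD of $\bG$, we may therefore assume that $\bG$ is diagonal. Consider the operation that negates row $i$ and then, if there is one, column $i$. It preserves ranks and distances and fixes $\bG$, so by uniqueness it fixes $\bM$. But it negates every off-diagonal entry in row $i$. Since $i$ is arbitrary, $\bM$ is diagonal, and hence so is $\bC=2\bG-\bM$.

\emph{Keep the largest entries.} A diagonal matrix lies in $\mathcal R$ exactly when it has at most $r$ nonzero entries. To be nearest to $\bC$ among these, $\bM$ must copy $r$ diagonal entries of $\bC$ of largest magnitude (all of them, if there are fewer than $r$) and vanish elsewhere. Sorting the nonzero entries of $\bC$ by magnitude and absorbing their signs into the left basis vectors gives an SVD of $\bC$ whose truncation is $\bM$.

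Conversely, every truncation lies in $\mathcal R$ and, by Property~\ref{prop}, is as near to $\bC$ as $\bM$ is.
\end{proof}

\begin{remark}[Role of the Midpoint]
The sign argument cannot be applied to $\bC$ directly. For $\bC=\bI_2$ and $r=1$, every $\bu\bu^\top$ with $\|\bu\|_2=1$ is nearest, and most of these are not diagonal. The midpoint breaks the tie and selects a basis suited to the given minimizer.
\end{remark}

\section{Theoretical Results}\label{theory}

We first solve \eqref{eq:problem} for an arbitrary input and target. The forward and inverse results then follow by substitution.

\subsection{General End-to-End Problem}

\begin{theorem}[General End-to-End Problem]\label{th:general}
Let $\E[ZZ^\top]=\bL\bL^\top$, where $\bL$ may be rectangular and rank-deficient, and put $\bC=\E[TZ^\top]\,\bL^{\dagger\top}$.
\begin{enumerate}
\item[(a)] For every truncation $\bC_r$, the matrix $\Ahat=\bC_r\bL^\dagger$ solves \eqref{eq:problem}.
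\item[(b)] Every solution of minimal Frobenius norm has this form, and such a solution exists.
\item[(c)] The matrix $\Ahat$ is unique, i.e., independent of the truncation, if and only if \eqref{eq:gap} holds. In that case every other solution has strictly larger Frobenius norm.
\end{enumerate}
\end{theorem}

\begin{proof}
Every matrix $\mathbf B$ with $n$ columns satisfies $\E\|\mathbf BZ\|_2^2=\tr(\mathbf B\bL\bL^\top\mathbf B^\top)=\fro{\mathbf B\bL}^2$. Taking $\mathbf B=\bI-\bL\bL^\dagger$ shows that $Z=\bL\bL^\dagger Z$ almost surely, whence $\E[ZT^\top]=\bL\bC^\top$. Therefore
\begin{equation}\label{eq:risk}
\E\|\bA Z-T\|_2^2
=\fro{\bA\bL}^2-2\tr(\bA\bL\bC^\top)+\E\|T\|_2^2
=\fro{\bA\bL-\bC}^2+\text{const}.
\end{equation}

(a) Transposing $\bL^\dagger\bL\bL^\dagger=\bL^\dagger$ shows that $\bC\bL^\dagger\bL=\bC$, so
\begin{equation}\label{eq:lift}
\Ahat\bL=\bP\bC\bL^\dagger\bL=\bC_r .
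\end{equation}
Now $\Ahat$ is feasible, and $\rank(\bA\bL)\le r$ for every feasible $\bA$. By \eqref{eq:risk} and Theorem~\ref{th:nearest}, $\Ahat$ is optimal, and a feasible $\bA$ is optimal exactly when $\bA\bL$ is a truncation of $\bC$.

(b) Let $\bA$ be optimal, and form $\Ahat$ from the truncation $\bA\bL$. Then $\Ahat=\bA\bL\bL^\dagger$. Since $\bL\bL^\dagger$ is an orthogonal projection,
\[
\fro{\bA}^2=\fro{\Ahat}^2+\fro{\bA-\Ahat}^2 .
\]
Hence $\bA=\Ahat$ if $\bA$ has minimal norm. The solutions form a nonempty closed set, so one of minimal norm exists.

(c) By \eqref{eq:lift}, distinct truncations give distinct $\Ahat$, and Property~\ref{prop} gives the equivalence. The last assertion follows from (b).
\end{proof}

\begin{remark}[Meaning of Minimal Norm and Uniqueness]\label{rem:meaning}
The statements in \cite{delise} do not specify the truncation or the sense of ``unique.'' Parts (b) and (c) make both precise, and two examples show that the other natural readings are false. Both have $r=1$ and are noiseless instances of the forward and of the inverse problem.
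\begin{itemize}
\item Let $\bL=\diag(1,2)$ and $T=\diag(2,1)Z$, so that $\bC=2\bI_2$. The solutions are $\bu\bu^\top\diag(2,1)$ for unit vectors $\bu$, with squared norm $4u_1^2+u_2^2$. Thus not every truncation gives minimal norm. Moreover, the solution of minimal norm is unique although \eqref{eq:gap} fails. Compare \cite[Example~2.1]{carere}.
\item Let $\bL=\diag(1,0)$ and $T=Z$. Then \eqref{eq:gap} holds, yet $\left[\begin{smallmatrix}1&t\\0&0\end{smallmatrix}\right]$ is optimal for every $t$. Thus $\Ahat$ need not be the only solution.
\end{itemize}
By the proof above, the matrices $\Ahat$ are exactly the solutions with $\bA=\bA\bL\bL^\dagger$. Part (c) is therefore uniqueness within this class, as in \cite{carere}.
\end{remark}

\paragraph{Affine Maps.}
Write $\boldsymbol\mu_Z=\E Z$ and $\bar Z=Z-\boldsymbol\mu_Z$, and likewise for other random vectors. Since centered vectors have mean zero,
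\begin{equation}\label{eq:affine}
\E\|\bA Z+\bb-T\|_2^2=\E\|\bA\bar Z-\bar T\|_2^2+\|\bb-(\boldsymbol\mu_T-\bA\boldsymbol\mu_Z)\|_2^2 .
\end{equation}
So $(\bA,\bb)$ is optimal exactly when $\bA$ solves \eqref{eq:problem} for $(\bar Z,\bar T)$ and $\bb=\boldsymbol\mu_T-\bA\boldsymbol\mu_Z$.

\subsection{Forward End-to-End Problem}

From here on, let $Y=\bF X+\mathcal E$, where $\bF$ is a real matrix, $X$ and $\mathcal E$ are independent with finite second moments, and $\E\,\mathcal E=\mathbf 0$. Let $\Gam_X=\bL_X\bL_X^\top$ and $\bS_X=\bK_X\bK_X^\top$ be any factorizations of the second moment and the covariance of $X$, and use the same notation for $Y$. No assumption is made on any rank. The next statement is \cite[Theorems 2 and 3]{delise}.

\begin{theorem}[Linear and Affine Forward Problems]\label{th:forward}
Subject to $\rank(\bA)\le r$, the risk $\E\|\bA X-Y\|_2^2$ is minimized by
\[
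\Ahat=(\bF\bL_X)_r\bL_X^\dagger,
\]
and the risk $\E\|\bA X+\bb-Y\|_2^2$ is minimized by
\[
\Ahat=(\bF\bK_X)_r\bK_X^\dagger,\qquad \widehat{\bb}=(\bF-\Ahat)\boldsymbol\mu_X .
\]
The minimal norm and uniqueness statements of Theorem~\ref{th:general} hold with $\bC=\bF\bL_X$ and $\bC=\bF\bK_X$, respectively.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{th:general} to $(Z,T)=(X,Y)$. Since $\E[\mathcal EX^\top]=\mathbf 0$, we have $\E[YX^\top]=\bF\Gam_X$, and thus $\bC=\bF\bL_X(\bL_X^\dagger\bL_X)^\top=\bF\bL_X$. For the affine problem, use \eqref{eq:affine} with $\bar Y=\bF\bar X+\mathcal E$ and $\boldsymbol\mu_Y=\bF\boldsymbol\mu_X$.
\end{proof}

\begin{remark}[Operator Recovery and Autoencoding]
If $r\ge\rank(\bF\bL_X)$, the linear solution is $\bF\bL_X\bL_X^\dagger$, which equals $\bF$ when $\Gam_X$ is invertible. If $\bF=\bI$, the solution for any $r$ is $\bP\bL_X\bL_X^\dagger=\bP$, the projection onto the leading $\min\{r,\rank(\bL_X)\}$ left singular vectors of $\bL_X$.
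\end{remark}

\subsection{Inverse End-to-End Problem}

Exchanging input and target gives \cite[Theorems 4 and 5]{delise}.

\begin{theorem}[Linear and Affine Inverse Problems]\label{th:inverse}
Subject to $\rank(\bA)\le r$, the risk $\E\|\bA Y-X\|_2^2$ is minimized by
\[
\Ahat=\big(\Gam_X\bF^\top\bL_Y^{\dagger\top}\big)_r\bL_Y^\dagger,
\]
and the risk $\E\|\bA Y+\bb-X\|_2^2$ is minimized by
\[
\Ahat=\big(\bS_X\bF^\top\bK_Y^{\dagger\top}\big)_r\bK_Y^\dagger,\qquad \widehat{\bb}=(\bI-\Ahat\bF)\boldsymbol\mu_X .
\]
The minimal norm and uniqueness statements of Theorem~\ref{th:general} hold with $\bC=\Gam_X\bF^\top\bL_Y^{\dagger\top}$ and $\bC=\bS_X\bF^\top\bK_Y^{\dagger\top}$, respectively.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{th:general} to $(Z,T)=(Y,X)$, for which $\E[XY^\top]=\Gam_X\bF^\top$. For the affine problem, use \eqref{eq:affine} with $\E[\bar X\bar Y^\top]=\bS_X\bF^\top$ and $\boldsymbol\mu_Y=\bF\boldsymbol\mu_X$.
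\end{proof}

\begin{remark}[Untruncated Case and Denoising]
If $r\ge\rank(\bC)$, the linear solution is $\Gam_X\bF^\top\Gam_Y^\dagger$, because $\bL_Y^{\dagger\top}\bL_Y^\dagger=\Gam_Y^\dagger$. For $\bF=\bI$ this is the Wiener filter $\Gam_X(\Gam_X+\Gam_{\mathcal E})^\dagger$.
\end{remark}

\section{Discussion and Conclusions}\label{conclusion}

With its citations expanded, the proof in \cite{delise} has four layers: completing the square, the block reduction of \cite{ft}, the Eckart--Young inequality, and the equality case of that inequality. We keep the first. The second shrinks to the identity \eqref{eq:lift}. The last two, which hold the difficulty, are replaced by the single argument of Theorem~\ref{th:nearest}.

The most elementary earlier route known to us is the projection argument. It replaces a competitor by $\mathbf Q\bC$, where $\mathbf Q$ projects onto the competitor's range, and expands $\fro{\mathbf Q\bC}^2=\sum_i\sigma_i^2\|\mathbf Q\bu_i\|_2^2$. It then shows that the weights lie in $[0,1]$ and sum to at most $r$, and maximizes over all such fractional weights. This gives optimality. The norm and uniqueness statements require a second pass, which traces equality through each estimate and reconstructs $\mathbf Q$, with extra care at repeated singular values. The symmetry proof needs neither these estimates nor the second pass. Its only computation is the parallelogram law, its only optimization is choosing the $r$ largest numbers from a list, and it treats repeated singular values like any others. In exchange, it uses the fact that a nonempty closed subset of a Euclidean space contains a nearest point. The critical point proofs need that fact too, along with derivatives or tangent spaces.

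Finally, the midpoint and sign steps use only that $\mathcal R$ is closed and invariant under orthogonal changes of basis. They apply unchanged to any closed constraint on the singular values.

\end{document}
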